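# Degree-Based Costs Break the 1−1/e Barrier for Large-Budget Profit Maximization on Undirected Weighted Cascade Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a social network and a budget $B$, budgeted profit maximization (BPM) asks for a seed set $S$ with cost $c(S)\le B$ that maximizes $\Gamma(S)-c(S)$, where $\Gamma$ is the expected influence spread. In general, the best coefficient that can be guaranteed on $\Gamma$ is $1-1/e$. Algorithms for BPM are, however, evaluated in a particular model, with weighted cascade probabilities $1/d_{\rm in}(v)$ and costs proportional to $d_{\rm in}(v)+1$. We ask whether this model is as hard as the general problem.

On undirected networks it is not, provided that no node costs more than a small fraction $\beta$ of the budget. We give a randomized polynomial-time algorithm whose profit is, with high probability, at least
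$$\max\{\Gamma(S)-\tfrac32H(S),\ 0.64\,\Gamma(S)\}-c(S)-(\beta+\epsilon)\Gamma(S)$$
for every feasible $S$. Here $H(S)$ is the expected number of nodes active after one step. Apart from $\beta+\epsilon$, the coefficient thus always exceeds $1-1/e$, and it tends to 1 as cascades get deeper. Avoiding a loss proportional to $H(S)$ is NP-hard.

Both the undirected edges and the costs matter. Under weighted cascade, beating $1-1/e$ is NP-hard on directed networks with degree-based costs and on undirected networks with uniform costs, even for large budgets and deep cascades.

## 1 Introduction

Given a social network and a diffusion model, *influence maximization* (IM) [11] selects seed users so as to activate as many users as possible. *Budgeted profit maximization* (BPM) [1] charges for the seeds. It maximizes the profit $\mathcal P(S)=\Gamma(S)-c(S)$ subject to $c(S)\le B$. Guarantees for BPM take the form
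$$\mathcal P(S^o)\ge \alpha\,\Gamma(S)-c(S)\quad\text{for all feasible }S,\tag{1}$$
where $S^o$ is the output. The algorithm GEAR of [1] attains half of the right-hand side with $\alpha=1-1/e$, and partial enumeration removes the factor one half [13]. A larger constant $\alpha$ would contradict the hardness of maximum coverage [6].

These analyses use only the monotonicity and submodularity of $\Gamma$. The experiments in [1] have more structure. An edge into $v$ succeeds with probability $1/d_{\rm in}(v)$, and $v$ costs $\lambda(d_{\rm in}(v)+1)$ for a constant $\lambda$. The two conventions are adopted separately, but together they make *probability times cost* nearly the same on every edge. We ask whether this changes the approximability of BPM.

It does on undirected networks. A seed of degree $d$ costs about $\lambda d$, and the neighbors it activates also cost about $\lambda d$ in expectation. A seed set can therefore be traded, at no extra cost, for a slightly thinned copy of its first wave. That wave consists of independent, Poisson-like events, and influence is *concave* in Poisson seeding intensities. Hence a concave program nearly matches every seed set whose influence lies mostly beyond the first step.

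Our contributions, all for the weighted cascade model, are as follows.

- For undirected networks with degree-based costs, we present the algorithm CORP. If no node costs more than $\beta B$, its profit falls short of that of any feasible $S$ by at most $\frac32H(S)+(\beta+\epsilon)\Gamma(S)$, where $H(S)$ is the one-hop spread.
- In the same setting, CORP satisfies (1) with $\alpha=0.64-\beta-\epsilon$, whatever the depth of the cascades. For comparison, $1-1/e<0.6322$.
- We show that the loss $\frac32H(S)$ is optimal up to a constant factor.
- We show that $1-1/e$ is again the limit if either the edges are directed or the costs are uniform. In particular, $1-1/e$ is the approximation threshold of classic IM on undirected weighted cascade networks.

## 2 Preliminary

Let $G=(V,E)$ be a simple graph with $n$ nodes. An undirected edge stands for two opposite directed edges. In an undirected graph we write $d_v$ for the degree of $v$. For $x\in\mathbb R^V$, let $x(R)=\sum_{v\in R}x_v$ and $c(x)=\sum_vc_vx_v$. The indicator vector of $S$ is $\mathbf 1_S$.

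### 2.1 Problem Definition

**Diffusion model.** In the *weighted cascade* (WC) model [11], each directed edge $(u,v)$ is independently *live* with probability $1/d_{\rm in}(v)$. The spread $\Gamma(S)$ is the expected number of nodes reachable from $S$ along live edges. The *one-hop spread* $H(S)$ is the expected number of nodes that lie in $S$ or have a live edge from $S$. Thus $|S|\le H(S)\le\Gamma(S)$.

**Cost model.** Costs are *degree-based* if $c_v=\lambda(d_{\rm in}(v)+1)$ for some $\lambda>0$. This is the model of [1], which follows [8, 10].

**Definition 2.1 (BPM).** Given $G$, the costs and a budget $B$, find a set $S$ that maximizes $\mathcal P(S)=\Gamma(S)-c(S)$ among the *feasible* sets, those with $c(S)\le B$.

We write $\beta=\max_vc_v/B$. Unconstrained profit maximization is the case $B=\infty$, $\beta=0$.

### 2.2 Existing Solutions

- **GEAR** [1] returns the better of a cost-effective greedy solution and the best single node. It guarantees $\frac12\big((1-1/e)\Gamma(S)-c(S)\big)$.
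- **Greedy with enumeration**, due to Perrault et al. [13], guarantees $(1-1/e)\Gamma(S)-c(S)$ up to an additive discretization error.
- **ROI Greedy** [10] guarantees $\Gamma(S)-c(S)-c(S)\ln\frac{\Gamma(S)}{c(S)}$ for an optimal $S$ when there is no budget.

**Undirected networks.** Khanna and Lucier [12] beat $1-1/e$ for IM when each edge has the same probability in both directions. WC probabilities are not symmetric, so their theorem does not apply here.

The closest work to ours is by Schoenebeck and Tao [14]. They prove that IM on undirected graphs is APX-hard, which leaves a gap to $1-1/e$. They also bound the WC spread of a set in terms of its edge cut. Lemma 3.3 below is a version of their bound.

### 2.3 Reverse Reachable Set

The reverse reachable set (RR-set) $R_t$ consists of the nodes that reach the target $t$ along live edges. A *random* RR-set $R$ has a uniformly random target, so that $\Gamma(S)=n\Pr[R\cap S\ne\emptyset]$ [3].

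For $x\in[0,1]^V$, define
$$\psi_R(x)=1-\Big(1-\frac{x(R)}{|R|}\Big)^{|R|},\qquad \Psi(x)=n\,\mathbb E[\psi_R(x)].$$
The function $\psi_R$ is concave, and
$$1-e^{-x(R)}\ \le\ \psi_R(x)\ \le\ 1-\prod_{v\in R}(1-x_v).\tag{2}$$
The right inequality is the AM–GM inequality, as used by Goemans and Williamson [7]. The concavity of the left-hand expression underlies the Poisson rounding of Dughmi, Roughgarden and Yan [5]. On general coverage functions both bounds lose a factor $1-1/e$. We show that less is lost in our model.

## 3 Solution for Undirected Networks

Throughout this section, $G$ is an undirected WC network with degree-based costs, and $\beta\le1$.

### 3.1 CORP Algorithm

CORP (COncave Relaxation for Profit) maximizes a sampled version of $\Psi$ minus the cost, and then applies pipage rounding [2]. For a collection $\mathcal R$ of $\omega$ random RR-sets, let
$$\hat\Psi(x)=\frac n\omega\sum_{R\in\mathcal R}\psi_R(x),\qquad \hat F(x)=\frac n\omega\sum_{R\in\mathcal R}\Big(1-\prod_{v\in R}(1-x_v)\Big),$$
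and let $\hat\Gamma(S)=\hat F(\mathbf 1_S)$.

> **Algorithm 1: CORP**
>
> **Input:** $G$, costs $c$, budget $B$, parameters $\epsilon,\delta\in(0,1)$.
>
> 1. Set $\eta=\epsilon/3$. Sample $\omega=\lceil4n\eta^{-2}\ln(4n/\delta)\rceil$ independent random RR-sets.
> 2. Let $g(x)=(1-\eta)\hat\Psi(x)-c(x)$ and $\mathcal X=\{x\in[0,1]^V: c(x)\le(1-\beta)B\}$.
> 3. Find $x\in\mathcal X$ with $g(x)\ge\max\{0,\ \max_{\mathcal X}g-\eta\}$.
> 4. While $x$ has two fractional coordinates $u,v$, take the maximal segment in $[0,1]^V$ through $x$ with direction $\mathbf 1_{\{u\}}/c_u-\mathbf 1_{\{v\}}/c_v$. Move $x$ to the endpoint with larger $\hat F$.
> 5. If a fractional coordinate remains, set it to 0 or 1, whichever gives larger $(1-\eta)\hat F(x)-c(x)$.
> 6. Return $S^o=\{v:x_v=1\}$.

**Theorem 3.1.** *On an undirected WC network with degree-based costs and $\beta\le 1$, CORP returns a feasible set in time polynomial in the input size, $1/\epsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, every feasible $S$ satisfies*
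$$\mathcal P(S^o)\ge(1-\beta)\Big(\max\big\{\Gamma(S)-\tfrac32H(S),\ 0.64\,\Gamma(S)\big\}-c(S)\Big)-\epsilon\,\Gamma(S).$$

**Corollary 3.2.** *In the same setting, let $S^*$ be optimal. With probability at least $1-\delta$, we have $\mathcal P(S^o)\ge(\alpha-\beta-\epsilon)\Gamma(S^*)-c(S^*)$ for each of the following values of $\alpha$:*

1. *$\alpha=0.64$;*
2. *$\alpha=1-\frac32\theta$, if $H(S^*)\le\theta\,\Gamma(S^*)$;*
3. *$\alpha=1-3/(\lambda d_{\min})$, if every degree is at least $d_{\min}\ge1$.*

**Remark.** The parameter $\beta$ refers to all nodes. Unaffordable nodes cannot simply be dropped from the candidates, because the analysis replaces seeds by their neighbors. For unconstrained profit maximization, no assumption on the size of the costs is needed.

### 3.2 Theoretical Analysis

Fix $S\subseteq V$. For $u\notin S$, let $j_u$ be the number of neighbors of $u$ in $S$. Let $A$ be the set of nodes outside $S$ that have a live edge from $S$. The nodes $u\notin S$ belong to $A$ independently, with probabilities
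$$a_u=1-(1-1/d_u)^{j_u},$$
where $a_u=0$ if $j_u=0$. Let $\Gamma'$ be the spread function of $G-S$, with the edge probabilities inherited from $G$. Then
$$H(S)=|S|+\sum_{u\notin S}a_u,\qquad\Gamma(S)=|S|+\mathbb E[\Gamma'(A)].\tag{3}$$

**Lemma 3.3** (cf. [14]). *For every $u\notin S$, $\Gamma'(\{u\})\le d_u-j_u+1$.*

*Proof.* For $\ell\ge1$, consider the non-backtracking walks $u=v_0,\dots,v_\ell$ in $G-S$. Summing over these walks, put
$$m_\ell=\sum\prod_{i=1}^{\ell-1}\frac1{d_{v_i}},\qquad p_\ell=\sum\prod_{i=1}^{\ell}\frac1{d_{v_i}}.$$
A walk has at most $d_{v_\ell}-1$ extensions, so $m_{\ell+1}\le m_\ell-p_\ell$. Hence $\sum_\ell p_\ell\le m_1=d_u-j_u$. Every activated node other than $u$ ends a live simple path from $u$, and the expected number of such paths of length $\ell$ is at most $p_\ell$. ∎

The next lemma is the trade described in the introduction.

**Lemma 3.4.** *Set $y_u=j_u/(d_u+1)$ for $u\notin S$, and $y_u=0$ for $u\in S$. Let $Y$ contain each $u$ independently with probability $1-e^{-y_u}$. Then $y\in[0,1]^V$, $c(y)\le c(S)$, and*
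$$\mathbb E[\Gamma(Y)]\ge\Gamma(S)-\tfrac32H(S).$$

*Proof.* Clearly $y_u\le 1$. Each edge leaving $S$ is counted once in $\sum_{u\notin S}j_u$, so
$$c(y)=\lambda\sum_{u\notin S}j_u\le\lambda\sum_{v\in S}d_v\le c(S).$$

Let $b_u=1-e^{-y_u}$, and consider $u\notin S$ with $j=j_u\ge1$ and $d=d_u$. Put $r=e^{-1/(d+1)}$ and $s=1-1/d$, so that $s\le r$. Then $b_u=1-r^j\le1-s^j=a_u$. Moreover,
$$\frac{b_u}{a_u}=\frac{1-r}{1-s}\cdot\frac{1+r+\dots+r^{j-1}}{1+s+\dots+s^{j-1}}\ge d\Big(\frac1{d+1}-\frac1{2(d+1)^2}\Big)\ge1-\frac3{2(d+1)}.$$
By Lemma 3.3, it follows that $(a_u-b_u)\Gamma'(\{u\})\le\frac32a_u$.

Couple the two random sets so that $Y\subseteq A$. Since $\Gamma'$ is subadditive and $\Gamma(Y)\ge\Gamma'(Y)$,
$$\mathbb E[\Gamma(Y)]\ge\mathbb E[\Gamma'(A)]-\sum_{u\notin S}(a_u-b_u)\Gamma'(\{u\})\ge\mathbb E[\Gamma'(A)]-\tfrac32\sum_{u\notin S}a_u.$$
The claim follows from (3). ∎

When $H(S)$ is large, $S$ meets many small RR-sets, on which $\psi_R$ loses less.

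**Lemma 3.5.** $\Psi(\mathbf 1_S)\ge(1-1/e)\Gamma(S)+H(S)/30$.

*Proof.* Let $\gamma(k)=1/e-(1-1/k)^k$, which is positive and decreasing. If $R$ meets $S$, then $\psi_R(\mathbf 1_S)\ge1-1/e+\gamma(|R|)$.

Let $E_t$ be the event that $t$ lies in $S$ or has a live edge from $S$. This event implies that $R_t$ meets $S$, and $\sum_t\Pr[E_t]=H(S)$. It therefore suffices to show that $\mathbb E[\gamma(|R_t|)\mid E_t]\ge1/30$.

Let $T$ be the total size of a branching process with two ancestors and Poisson(1) offspring. We claim that, given $E_t$, the size $|R_t|$ is stochastically dominated by $T$.

Suppose that $t\notin S$. Order the edges from $S$ to $t$, and condition on $(v,t)$ being the first live one. Explore $R_t$ backwards from the two nodes $t$ and $v$. Each explored node $u$ already has a discovered neighbor, so the number of new nodes it finds is dominated by $\mathrm{Bin}(d_u-1,1/d_u)$. This is in turn dominated by Poisson(1), because for $d\ge2$ a Bernoulli$(1/d)$ variable is dominated by a Poisson variable of mean $\ln\frac d{d-1}\le\frac1{d-1}$.

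If $t\in S$, either $t$ is isolated and $|R_t|=1$, or we force one edge into $t$ to be live. This only enlarges $R_t$, and the same exploration applies. The claim follows.

It remains to bound $\mathbb E[\gamma(T)]$. The generating function $z=z(s)$ of the total size with one ancestor satisfies $z=se^{z-1}$. Hence $ds/s=(1/z-1)\,dz$, and
$$\mathbb E[1/T]=\int_0^1\frac{z(s)^2}s\,ds=\int_0^1(z-z^2)\,dz=\frac16.$$
For $k\ge2$,
$$1+k\ln\Big(1-\frac1k\Big)=-\sum_{i\ge1}\frac1{(i+1)k^i}\le-\sum_{i\ge1}\frac1{i(2k)^i}=\ln\Big(1-\frac1{2k}\Big),$$
so $\gamma(k)\ge1/(2ek)$. Using the exact value of $\gamma(2)$ and $\Pr[T=2]=e^{-2}$, we obtain
$$\mathbb E[\gamma(T)]\ge\frac1{12e}+e^{-2}\Big(\frac3{4e}-\frac14\Big)>0.034>\frac1{30}.\qquad∎$$

**Lemma 3.6.** *With probability at least $1-\delta$, every $S\subseteq V$ satisfies $|\hat\Gamma(S)-\Gamma(S)|\le\eta\Gamma(S)$ and $\hat\Psi(\mathbf 1_S)\ge(1-\eta)\Psi(\mathbf 1_S)$.*

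*Proof.* The empty set is trivial, so let $|S|=s\ge1$. The variables $\mathbf 1[R\cap S\neq\emptyset]$ and $\psi_R(\mathbf 1_S)$ lie in $[0,1]$. Their means are at least $s/n$ and $s/(2n)$, respectively. By the Chernoff bound, each of the three one-sided inequalities fails with probability at most $\exp(-\eta^2\omega s/(4n))\le(\delta/(4n))^s$. There are at most $n^s$ sets of size $s$, and $3\sum_{s\ge1}(\delta/4)^s\le\delta$. ∎

**Proof of Theorem 3.1.** *Running time.* The function $g$ is concave. Along any chord of $\mathcal X$, parametrized by $[0,1]$, its second derivative has absolute value at most $n^3$. The Frank–Wolfe method [9] therefore reaches additive error $\eta$ in $O(n^3/\eta)$ iterations, each of which solves a fractional knapsack problem. Taking the better of its output and $0$ implements Step 3. Step 4 makes at most $n$ moves.

*Rounding.* On each segment in Step 4, the cost is constant. The function $\hat F$ is convex there, because it is multilinear with non-positive mixed second derivatives. In Step 5 the objective is affine in the remaining coordinate. So $(1-\eta)\hat F-c$ never decreases. The cost grows by at most $\max_vc_v$, so $S^o$ is feasible.

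*Profit.* Assume the event of Lemma 3.6, and let $x$ be the point found in Step 3. By the rounding argument and (2),
$$\mathcal P(S^o)\ge(1-\eta)\hat\Gamma(S^o)-c(S^o)\ge(1-\eta)\hat F(x)-c(x)\ge g(x)\ge0.$$
This settles the case $S=\emptyset$. For a nonempty feasible $S$, put
$$Q_1=\Gamma(S)-\tfrac32H(S),\qquad Q_2=(1-\tfrac1e)\Gamma(S)+\tfrac1{30}H(S),\qquad Q=\max\{Q_1,Q_2\}.$$
Then
$$\Gamma(S)\ge Q\ge\frac{Q_1+45Q_2}{46}=\Big(1-\frac{45}{46e}\Big)\Gamma(S)\ge0.64\,\Gamma(S).$$

For the point $y$ of Lemma 3.4, the left inequality of (2) and Lemma 3.6 give
$$\hat\Psi(y)\ge\mathbb E_Y[\hat\Gamma(Y)]\ge(1-\eta)Q_1.$$
Lemmas 3.5 and 3.6 give $\hat\Psi(\mathbf 1_S)\ge(1-\eta)Q_2$. So some $z\in\{y,\mathbf 1_S\}$ has $c(z)\le c(S)\le B$ and $g(z)\ge(1-2\eta)Q-c(S)$.

The point $(1-\beta)z$ lies in $\mathcal X$. Since $g$ is concave and $g(0)=0$,
$$\mathcal P(S^o)\ge(1-\beta)g(z)-\eta\ge(1-\beta)\big(Q-c(S)\big)-3\eta\,\Gamma(S),$$
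where the last step uses $Q\le\Gamma(S)$ and $\Gamma(S)\ge1$. ∎

**Proof of Corollary 3.2.** Items 1 and 2 follow from $(1-\beta)(Q-c(S))\ge Q-\beta\Gamma(S)-c(S)$. For item 3, the bound $a_u\le j_u/d_u$ gives
$$H(S)\le|S|+\frac1{d_{\min}}\sum_{v\in S}d_v\le\frac{2c(S)}{\lambda d_{\min}}.$$
Since $\mathcal P(S^*)\ge0$, we have $c(S^*)\le\Gamma(S^*)$, and item 2 applies with $\theta=2/(\lambda d_{\min})$. ∎

## 4 Hardness Results

The first result shows that Theorem 3.1 needs both the undirected edges and the degree-based costs.

**Theorem 4.1.** *Fix $\lambda>0$ and $\epsilon\in(0,1/e)$. Consider WC instances with $\beta\le\epsilon$ from either of the following classes:*

*(a) undirected networks in which every node costs $\lambda$;*

*(b) directed networks with degree-based costs.*

*Unless P = NP, no polynomial-time algorithm for that class returns a feasible $S^o$ such that $\mathcal P(S^o)\ge(1-1/e+\epsilon)\Gamma(S)-c(S)$ for all feasible $S$ with $H(S)\le\epsilon\Gamma(S)$.*

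*Likewise, it is NP-hard to approximate IM with $k$ seeds on undirected WC networks within $1-1/e+\epsilon$.*

The second result shows that the one-hop loss cannot be removed.

**Theorem 4.2.** *There is an absolute constant $\kappa>0$ with the following property. Fix $\lambda\in(0,1/2]$ and $\epsilon>0$, and consider undirected WC networks with degree-based costs and $\beta\le\epsilon$. Unless P = NP, no polynomial-time algorithm returns a feasible $S^o$ such that $\mathcal P(S^o)\ge\mathcal P(S)-\kappa H(S)$ for all feasible $S$.*

Both reductions also rule out randomized algorithms, unless NP = RP.

### 4.1 A Saturating Gadget

A reduction from maximum coverage needs elements for which one covering set is worth as much as many. A single WC node does not behave in this way. We use a chain of nearly critical blocks, each of which roughly takes the square root of the activity it receives.

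A *gadget* is a finite undirected graph $K$ with some nodes marked as *ports*. Every port is also joined to each of $f$ external *terminals*, and these edges count toward its degree. Let $r_j$ be the expected number of nodes of $K$ reached from $j$ given terminals by live paths that stay in $K$ after their first node.

**Lemma 4.3.** *For every $f\ge1$ and $\eta\in(0,1)$, there is a gadget such that:*

1. *$r_1\ge(1-\eta)r_f>0$;*
2. *each port is reached from the $f$ terminals with probability at most $\eta$;*
3. *the expected number of ports with a live edge from a terminal is at most $\eta r_f$.*

*Proof.* **Construction.** The parameters are an integer $L\ge2$, a rational $b>0$, and a large integer $h$ such that $bh$ is an integer. Put $d=h^2$. Take blocks $C_1,\dots,C_L$ of $N$ nodes each, joined as follows.

- Each node has $bh$ neighbors in each adjacent block.
- Each node of $C_1$ has $bh$ pendant leaves.
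- The nodes of $C_L$ are the ports.
- Each block carries a regular graph that brings all its degrees up to exactly $d$.

Such a graph exists for every even $N>d$.

We may make the girth of the graph on the blocks as large as we like, by taking repeated 2-lifts before attaching the leaves and terminals. Indeed, no lift decreases the girth. A random 2-lift preserves in expectation the number of cycles of the current shortest length, while the trivial lift doubles it. So some lift reduces this number.

**The tree recursion.** First replace the graph on the blocks by the infinite tree with the same neighbor counts. Fix $j\in\{1,\dots,f\}$. Let $q_i$ be the probability that a node of type $C_i$ is reached from $j$ terminals. Put $q=\max_iq_i$ and $q_0=0$.

For a node $v$ of type $C_i$, independence of the branches gives
$$1-q_i=(1-1/d)^{j\cdot\mathbf 1[i=L]}\prod_w(1-m_w/d).$$
Here $w$ ranges over the block neighbors of $v$, and $m_w$ is the probability that $w$ is reached without using $v$. Leaves cannot help to reach $v$. If $w$ has type $C_{i'}$, then $0\le q_{i'}-m_w\le q/d$.

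Put $\varphi(t)=-\ln(1-t)-t$. Taking logarithms and counting neighbors gives
$$\begin{aligned}\varphi(q_i)&=\tfrac bh(q_{i-1}-2q_i+q_{i+1})+O(q/d)&&(1\le i<L),\\ \varphi(q_L)&=\tfrac bh(q_{L-1}-q_L)+\tfrac jd+O(q/d+1/d^2),\end{aligned}\tag{4}$$
where the implied constants depend only on $f$.

At an index where $q_i=q$, the term with coefficient $b/h$ is non-positive. Since $\varphi(t)\ge t^2/2$, it follows that $q=O(1/h)$.

**The limit $h\to\infty$.** For fixed $L$ and $b$, the numbers $u_i=hq_i/b$ are therefore bounded. Multiply (4) by $d/b^2$ and use $\varphi(t)=t^2/2+O(t^3)$. Every limit point of $(u_i)$ satisfies $u_0=0$ and
$$u_{i+1}-u_i=u_i-u_{i-1}+\tfrac12u_i^2\quad(1\le i<L),\qquad \frac j{b^2}=u_L-u_{L-1}+\tfrac12u_L^2.$$

Write $s=u_1$. By induction, $u_i$ is a polynomial in $s$ of degree $2^{i-1}$, with non-negative coefficients that do not depend on $b$ or $j$. The last equation becomes
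$$J(s):=s+\tfrac12\sum_{i=1}^Lu_i(s)^2=\frac{j}{b^2}.$$
The polynomial $J$ has degree $2^L$, vanishes at 0, and is strictly increasing on $[0,\infty)$. So the limit point is unique, and $u_1\to s_j:=J^{-1}(j/b^2)>0$.

A leaf is reached exactly when its neighbor is. The value of $r_j/N$ computed from the tree is thus $bh\,q_1+\sum_iq_i$, which tends to $b^2s_j$.

**Choice of parameters.** As $b\to0$, we have $s_1/s_f\to f^{-1/2^L}$. Choose $L$ so that this limit exceeds $1-\eta$, and then $b$ so that $s_1/s_f>1-\eta$. As $h\to\infty$, both $q_L$ and $f/d$ tend to 0, and the quantity in item 3 is at most $Nf/d$. So for some $h$, all three properties hold strictly for the tree values.

Finally, let the girth exceed $2\ell+1$. The backward exploration from a block node agrees with that in the tree unless it reaches distance $\ell$. This happens with probability at most $d(d-1)^{\ell-1}d^{-\ell}=(1-1/d)^{\ell-1}$. For large $\ell$, the three properties therefore hold in the finite gadget. ∎

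### 4.2 Theoretical Analysis

**Proof of Theorem 4.1.** We use Feige's theorem [6, Section 5]. Given a set system and an integer $k$, it is NP-hard to distinguish between the following two cases:

- some $k$ sets cover all elements;
- any $k$ sets cover at most a fraction $1-1/e+\epsilon/2$ of the elements.

In his construction, the number of provers and the length of their answers depend only on $\epsilon$. So each element lies in at most $f=f(\epsilon)$ sets.

We may assume that no set is empty and that every element lies in some set. Adding singleton sets, with repetition, then makes each element lie in exactly $f$ sets without changing the optimum. We may also assume that $k$ exceeds any given constant, since otherwise exhaustive search decides the instance.

*Construction.* Let there be $m$ elements and $m'$ sets. Take the gadget $K$ of Lemma 4.3 with $\eta<\epsilon/(4f+6)$. Its size is a constant. Create one *set node* for each set. For each element, create $M$ copies of $K$ whose terminals are the $f$ set nodes containing that element. Put $\Lambda=mMr_f$, and choose $M$, of polynomial size, so that
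$$k/M\le\eta,\qquad k(1+\lambda+|K|)+m'\le\eta\Lambda.$$

For (a), all edges are undirected. For (b), the edges between set nodes and ports point only toward the ports. In both cases set nodes cost $\lambda$, and other nodes cost between $\lambda$ and a constant multiple of $\lambda$. Set $B=\lambda k$. Then any $k$ set nodes are feasible, every feasible set has at most $k$ nodes, and $\beta\le\epsilon$ for large $k$.

*Completeness.* If $S$ consists of the $k$ set nodes of a cover, then $\Gamma(S)\ge mMr_1\ge(1-\eta)\Lambda$. Also $c(S)\le\eta\Lambda$, and
$$H(S)\le k+\eta\Lambda\le2\eta\Lambda\le\epsilon\Gamma(S).$$

*Soundness.* Let $S'$ be feasible, and suppose that its set nodes cover a fraction $\sigma$ of the elements. Call a copy of $K$ *clean* if it contains no node of $S'$.

Consider a set node $v\notin S'$. It can be activated only by a live edge from a port. That port either lies in a copy that is not clean, or is reachable within its copy from the terminals. At most a fraction $k/M$ of the neighbors of $v$ are of the first kind. The second event has probability at most $\eta$ and is independent of the edges into $v$. So $v$ is activated with probability at most $2\eta$.

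In a clean copy, every activated node is reachable within the copy from the terminals. The number of such nodes has mean $r_f$, and it depends only on the edges that point to nodes of the copy.

If the element of a clean copy is uncovered, the copy contributes nothing unless some terminal is activated by a path avoiding the copy. This event is independent of the edges just mentioned, and it has probability at most $2f\eta$. Counting the remaining copies and all set nodes in full, we get
$$\Gamma(S')\le(\sigma+2f\eta)\Lambda+k|K|+m'\le\big(\sigma+(2f+1)\eta\big)\Lambda.$$

*Conclusion.* Suppose that a cover exists. Either of the guarantees in the theorem gives
$$\Gamma(S^o)\ge(1-1/e+\epsilon)(1-\eta)\Lambda-\eta\Lambda\ge(1-1/e+\epsilon-2\eta)\Lambda.$$
The set nodes of $S^o$ then cover a fraction at least $1-1/e+\epsilon-(2f+3)\eta>1-1/e+\epsilon/2$. Counting the covered elements distinguishes the two cases. ∎

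**Proof of Theorem 4.2.** Let $w(S)=\sum_{v\in S}(d_v+1)$, and let $e(S)$ be the number of undirected edges inside $S$. Then $w(S)=|S|+2e(S)+\sum_{u\notin S}j_u$. Equation (3), Lemma 3.3 and $a_u\le j_u/d_u$ give
$$w(S)-\Gamma(S)\ge2e(S)+\sum_{u\notin S}\frac{j_u(j_u-1)}{d_u}.\tag{5}$$

There is a constant $\tau>0$ for which the following problem is NP-hard [4]. Given a 3-regular graph on $n_0$ vertices and an integer $k\le n_0$, decide whether it has an independent set of size $k$, or every independent set has size below $k-\tau n_0$. As before, we may assume that $k\ge1/\epsilon$.

Fix an integer $D\ge\max\{5,33/\tau\}$, and put $\kappa=1/D^2$. Attach $D-3$ leaves to each vertex, and call the original vertices *hubs*. Set $B=\lambda k(D+1)$, so that $\beta=1/k\le\epsilon$.

Suppose that $I$ is an independent set of $k$ hubs. A hub outside $I$ with $j\le3$ neighbors in $I$ is activated with probability at least $(j/D)(1-1/D)$. Each active hub accounts for $D-2$ nodes, including its leaves. Hence
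$$\Gamma(I)\ge k(D-2)+3k\Big(1-\frac1D\Big)\Big(1-\frac2D\Big)\ge k(D+1)-\frac{9n_0}D.$$
Since $H(I)\le n_0D$, the assumed guarantee gives
$$\mathcal P(S^o)\ge(1-\lambda)k(D+1)-10n_0/D.$$

Now $\mathcal P(S^o)=(1-\lambda)w(S^o)-\big(w(S^o)-\Gamma(S^o)\big)$. Here $w(S^o)\le k(D+1)$, and the last bracket is non-negative by (5). As $\lambda\le1/2$, we obtain
$$w(S^o)-\Gamma(S^o)\le10n_0/D,\qquad w(S^o)\ge k(D+1)-4n_0.$$

Apply (5) to $S^o$. It gives $e(S^o)\le5n_0/D\le n_0$, and $\sum j_u(j_u-1)\le10n_0$ over the hubs outside $S^o$. Since $j\le1+j(j-1)$, these hubs have at most $11n_0$ leaves in $S^o$. The hubs in $S^o$ have at most $e(S^o)$ leaves in $S^o$. So $S^o$ contains at most $12n_0$ leaves, which contribute at most $24n_0$ to $w(S^o)$.

It follows that $S^o$ contains at least $k-28n_0/D$ hubs. Deleting one endpoint of each edge among them leaves an independent set of size at least $k-33n_0/D\ge k-\tau n_0$. This distinguishes the two cases. ∎

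## 5 Additional Related Works

Sviridenko, Vondrák and Ward [16] improve on $1-1/e$ for submodular functions whose curvature is bounded away from 1. That condition fails in our setting. The center of a star with $d$ leaves has spread $d+1$, but its marginal value given all other nodes is at most 1.

Recent work of Zhang [17] and Seddighin [15] removes the multiplicative dependence on the number of seeds from the running time of IM, at ratio $1-1/e-\epsilon$. Theorem 4.1 shows that this ratio cannot be improved even on undirected WC networks.

## 6 Conclusion

Under weighted cascade, the choice of costs changes the approximability of BPM. On undirected networks with large budgets, uniform costs leave the threshold at $1-1/e$. Degree-based costs raise it to at least $0.64$, and toward 1 when cascades are deep.

We have not determined the exact worst-case coefficient, and we do not expect $0.64$ to be tight. Our guarantee weakens as single nodes become expensive relative to the budget. We have neither optimized the running time of CORP nor evaluated it experimentally, and we do not know whether GEAR itself has a comparable guarantee in this model.
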